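# The Bhattacharyya Threshold for Posterior Marginalization in Binary Normal Factor Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

A signal is drawn from a graphical model, and each variable is observed through a memoryless channel. We ask for the exact noise level at which the observations overcome interactions of every strength. Consider binary normal factor graphs, in which each variable meets at most two factors and each factor at most Δ variables. For every Δ ≥ 3 and every channel, with Bhattacharyya parameter B, the threshold is (Δ−1)B = 1. Below it, a deterministic local linear program computes each posterior marginal to expected error ε in time polynomial in 1/ε, for all potentials, including hard constraints. Above it, no local algorithm attains a certain constant error on all such models. If learning parity with noise is hard, then neither does any polynomial-time algorithm. The algorithm extends, under an analogous noise condition, to all bounded-degree factor graphs and finite alphabets. For pairwise Markov random fields of degree Δ with at least $2^\Delta$ states and erasure noise, it is optimal in the same two senses, and the threshold is 1/(Δ−1).

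**Keywords:** graphical models; approximate marginalization; Bhattacharyya parameter; local algorithms; linear programming; computational thresholds.

## 1 Introduction

In denoising, decoding and distributed sensing, a graphical model describes an unknown signal, and one wants the marginals of that signal given noisy measurements. The usual tools are the sum-product algorithm and its reweighted variants [1]. The classical convergence conditions for sum-product [2–4] ask that the interactions be weak.

Roosta, Wainwright and Sastry [5] showed that observations can compensate for strong interactions. They derived contraction bounds that improve with the signal-to-noise ratio, and they asked for sharper conditions of an average-case kind. In their bounds, an observation helps only once it outweighs the adjacent interactions, so the required accuracy grows without limit as the interactions strengthen. Behind their work lies a more basic question: *exactly how accurate must the observations be for marginalization to be feasible, on average, whatever the interactions?* This question has to be asked of all algorithms, because sum-product fixed points can be wrong at arbitrarily high signal-to-noise ratio (Section 2.3).

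Several other lines of work are related. Weitz [6] and Sly [7] found an exact computational threshold in the strength of the potentials, for the hard-core model without observations. Zhang and Gopalakrishnan [8] proved that weak noise acting on a Gibbs distribution can be reversed locally, below a noise level that depends on the temperature. Linear programs have been used to approximate Gibbs marginals under local lemma conditions [9], under mixing assumptions [10], and under coupling bounds that hold for every conditioning [11]. None of these hypotheses is available when the potentials are arbitrary. Gupta et al. [12] proved cryptographic hardness of posterior sampling for priors given by diffusion models.

Our main contribution is an exact answer for binary normal factor graphs [13], at every degree Δ ≥ 3 and for every channel.

- If $(\Delta-1)B<1$, each marginal can be computed to expected error ε from the data within distance $O(\log(1/\epsilon))$. The algorithm is deterministic and its running time is polynomial in $1/\epsilon$ (Theorem 2).
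- If $(\Delta-1)B>1$, every local algorithm has constant error on some prior. Assuming that learning parity with noise is hard for polynomial-size circuits, so does every polynomial-time algorithm (Theorem 6).

The same two theorems place the threshold at erasure probability $1/(\Delta-1)$ for pairwise fields of degree Δ with at least $2^\Delta$ states. We do not treat the critical point itself.

The equation $(\Delta-1)B=1$ is familiar from one family of priors: it is the decoding limit of cycle codes [14, 15], and a case of the stability condition for density evolution [16]. Our results show that it governs the entire class. The algorithm combines van den Berg's exchange of disagreement clusters [17], a bound in the style of Aizenman and Newman [18], and the linear Gibbs constraints studied in [10]. Its new ingredient is an objective function that controls the disagreement between a pseudomarginal and the unknown posterior through separate costs for the two. The lower bound borrows the size-biasing argument of Lyons [19], along with additive masking and the reduction of noise to erasures from cryptography [20, 21]. Its new ingredient is a private parity check of large arity that works all the way down to the threshold.

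Section 2 sets up the problem. Section 3 gives the algorithm, Section 4 gives the lower bounds, and Section 5 lists open questions. Three lemmas are proved in the appendices.

## 2 Background

### 2.1 Graphical models

Let $X=(X_s)_{s\in V}$ consist of $n$ variables with values in a fixed alphabet $\mathcal X$ of size $m\ge2$, with prior

$$p(x)\ \propto\ \prod_{s\in V}\psi_s(x_s)\prod_{f\in F}\psi_f(x_f).\tag{1}$$

The factors have arbitrary non-negative rational entries, and their product is not identically zero. For $d,k\ge2$, the class $\mathcal G(d,k)$ consists of the priors in which each variable belongs to at most $d$ factors $f\in F$, and each $f$ contains at most $k$ variables. Thus $\mathcal G(2,\Delta)$ is the class of *normal factor graphs* of degree Δ, and $\mathcal G(\Delta,2)$ is the class of *pairwise Markov random fields* of degree Δ. We write

$$\mu:=(d-1)(k-1).$$

Two variables are adjacent if they share a factor. Connectivity and distance refer to this graph, whose degree is at most $d(k-1)\le2\mu$. For $C\subseteq V$, let $\partial C$ be the set of neighbors of $C$ outside $C$, and let $\bar C=C\cup\partial C$.

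### 2.2 Observation model

Given $X\sim p$, the observations $Y_s$ are independent with densities $W(\cdot\mid X_s)$. Let $p^y$ be the posterior given $Y=y$, and let $p^y_S$ be its marginal on $S$. An algorithm receives the factors, the observations and a variable $v$, and returns a distribution $\hat\tau_v$ on $\mathcal X$. Its *error* is

$$\mathbb E\,\|\hat\tau_v-p_v^Y\|_{\rm TV}.$$

The prior is worst-case, and the expectation is over data generated from that prior. An algorithm is *$R$-local* if it uses only the graph, factors and observations within distance $R$ of $v$. Message passing with a bounded number of rounds is local.

A *cost* is a positive measurable function $c(i,y)$ such that

$$c(i,y)\,c(j,y)\ge1\qquad\text{for all }y\text{ and all }i\ne j\text{ in }\mathcal X.\tag{2}$$

We measure the noise in the channel by

$$\beta(W):=\inf_c\ \max_{i\in\mathcal X}\int c(i,y)\,W(y\mid i)\,dy.\tag{3}$$

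Clipping a cost to $[1/M,M]$ and rounding it up to a multiple of $1/M$ preserves (2), and adds at most $2/M$ to each integral. It therefore suffices to consider costs with finitely many rational values.

**Lemma 1.**

*(a) For binary inputs, $\beta(W)$ is the Bhattacharyya parameter $B=\int\sqrt{W(y|0)W(y|1)}\,dy$.*

*(b) For an erasure channel on any alphabet, $\beta(W)$ is the erasure probability.*

*Proof.* By (2) and the arithmetic–geometric mean inequality, the average of the integrals in (3) for two letters is at least the Bhattacharyya parameter of that pair. This gives both lower bounds. For the upper bound in (a), clip $\sqrt{W(y|1-i)/W(y|i)}$ to $[1/M,M]$. For (b), let $c(i,y)$ be $1$ on an erasure, $1/M$ if $y=i$, and $M$ otherwise. Let $M\to\infty$. □

### 2.3 Sum-product under strong interactions

Take spins $x_s=\pm1$ on a triangle, with prior proportional to $\exp(-\theta\sum_{(s,t)}x_sx_t)$ and Gaussian observation noise of variance $\sigma^2$. For edge weights $\rho_{st}\in(0,1]$, fixed points of reweighted sum-product are stationary points of the reweighted Bethe variational problem [1]. On a cycle its entropy term is

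$$\sum_s\big[(1-\rho_{s,s+1})H(X_s)+\rho_{s,s+1}H(X_s\mid X_{s+1})\big],$$

which is concave and bounded. Every fixed point is therefore a maximizer.

The local consistency constraints allow all three edges to disagree with certainty, so the maximizer approaches such a point as $\theta\to\infty$. On an odd cycle this forces uniform node beliefs, for every $y$. The true posterior, however, concentrates on $X$ when σ is small. So no signal-to-noise ratio makes these fixed points accurate for all priors.

## 3 Marginalization Below the Threshold

Throughout this section we assume $\mu\beta(W)<1$. Fix a rational $\bar\beta$ with $\beta(W)<\bar\beta<1/\mu$, and a cost $c$ with finitely many rational values whose integrals in (3) are at most $\bar\beta$. Put

$$g:=1-\mu\bar\beta,\qquad h:=g^2/8.$$

### 3.1 A local linear program

Fix a variable $v$ and an integer $K\ge1$. The *computation tree* at $v$ has one node for each non-backtracking walk in the factor graph that starts at $v$ and ends at a variable. Its root has at most $2\mu$ children, and every other node has at most μ.

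Let $\mathcal T$ be the family of subtrees that contain the root, have at most $K$ nodes, and whose nodes correspond to distinct variables. For $T\in\mathcal T$, let $V(T)$ be this set of variables and let $\ell(T)$ be the number of nodes that have no child in $T$. Define

$$\lambda_T:=\frac{h^{\ell(T)}(1+h)^{|T|-\ell(T)}}{(1+h)^K-1}.$$

Let $\mathcal S$ be the family of connected sets that contain $v$ and have at most $(2\mu+1)K$ elements. The unknowns of the program are probability distributions $\tau_S$ on $\mathcal X^S$, one for each $S\in\mathcal S$. For connected $C\ni v$ with $|C|<K$, define the local weight

$$w_C(x_{\bar C}):=\prod_{s\in C}\psi_s(x_s)W(y_s\mid x_s)\prod_{f:\,f\cap C\ne\emptyset}\psi_f(x_f).$$

The constraints are

$$\tau_{S'}\text{ is the marginal of }\tau_S\quad\text{whenever }S'\subseteq S\text{ both lie in }\mathcal S,\tag{4}$$

$$\tau_{\bar C}(x)\,w_C(x')=\tau_{\bar C}(x')\,w_C(x)\quad\text{whenever }x,x'\text{ agree on }\partial C.\tag{5}$$

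Let $\hat\tau$ minimize, subject to these constraints, the linear function

$$J(\tau):=\sum_{T\in\mathcal T}\lambda_T\sum_{x}\tau_{V(T)}(x)\prod_{s\in V(T)}c(x_s,y_s).\tag{6}$$

**Theorem 2.** *Suppose that $(d-1)(k-1)\beta(W)<1$. For every prior in $\mathcal G(d,k)$, every variable $v$ and every $K\ge1$,*

$$\mathbb E\,\|\hat\tau_v-p^Y_v\|_{\rm TV}\ \le\ \frac1{(1+h)^K-1}.$$

*Consequently, error ε is attained by a deterministic $O(\log(1/\epsilon))$-local algorithm. Its running time per variable is polynomial in $1/\epsilon$ and in the bit length of the table entries. The implied constants and exponents depend only on $d$, $k$ and $W$.*

**Remarks:** The rate of convergence does not involve the potentials or the size of the graph. In the experiment of [5], spins on a square lattice are observed in Gaussian noise, so that $\mu=3$ and $B=e^{-1/(2\sigma^2)}$. Theorem 2 then applies to all couplings and fields whenever $\sigma^2<1/(2\ln3)\approx0.455$.

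We regard the values $c(\cdot,y_s)$ and $W(y_s\mid\cdot)$ as part of the input. Irrational likelihoods can be rounded, as explained at the end of the proof.

### 3.2 Proof of Theorem 2

The weights $\lambda_T$ cover every large cluster at small total expense.

**Lemma 3.**

*(a) If $C\ni v$ is connected and $|C|=K$, then $\sum_{T\in\mathcal T:\,V(T)\subseteq C}\lambda_T\ge1$.*

*(b) We have $\sum_{T\in\mathcal T}\lambda_T\,\bar\beta^{|T|}\le 1/((1+h)^K-1)$.*

The proof is in Appendix A. The next lemma holds for each fixed observation vector of positive likelihood. Note that $p^y_{\bar C}(x)$ equals $w_C(x)$ times a function of $x_{\partial C}$. Hence the marginals of $p^y$ satisfy (4) and (5), and we write $J(p^y)$ for their objective value.

**Lemma 4.** *Every feasible τ satisfies*

$$\|\tau_v-p^y_v\|_{\rm TV}\le\tfrac12\big(J(\tau)+J(p^y)\big).$$

*Proof.* Fix a full configuration $x'$, and explore another configuration $x$ by the following decision tree. First query $x_v$. Let $C$ denote the set of queried variables at which $x$ differs from $x'$. While $|C|<K$ and $C$ has an unqueried neighbor, query the first such neighbor in a fixed order.

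An *outcome* is the final queried set $S$ together with $x_S$. It is *large* if $|C|=K$, and *small* if $1\le|C|<K$. Every queried set is connected and has at most $1+2\mu(K-1)$ elements, so its union with any $V(T)$ lies in $\mathcal S$. Summing up the decision tree by means of (4), we find that for every event $E$ determined by $x_{V(T)}$,

$$\sum_{\text{outcomes }(S,x_S)}\tau_{S\cup V(T)}\big(\{x_S\}\cap E\big)=\tau_{V(T)}(E).\tag{7}$$

Give the pair consisting of $x'$ and an outcome the mass $p^y(x')\tau_S(x_S)$. For $i\ne j$, let $A(i,j)$ and $L(i,j)$ be the total masses of the small and the large outcomes with $x_v=i$ and $x'_v=j$. Applying (7) with $V(T)=\{v\}$ gives

$$\tau_v(i)\,p^y_v(j)=A(i,j)+L(i,j).$$

*The small outcomes cancel.* In a small outcome we have $S=\bar C$. Therefore

$$A(i,j)=\sum_C\ \sum_{x,x'}\tau_{\bar C}(x)\,p^y_{\bar C}(x').$$

Here $C\ni v$ ranges over connected sets with $|C|<K$. The inner sum is over pairs that agree on $\partial C$, differ at every site of $C$, and have $(x_v,x'_v)=(i,j)$. By (5) and the form of $p^y_{\bar C}$, each summand is unchanged when $x$ and $x'$ are exchanged. Thus $A(i,j)=A(j,i)$, and

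$$\tau_v(i)-p^y_v(i)=\sum_{j\ne i}\big[\tau_v(i)p^y_v(j)-\tau_v(j)p^y_v(i)\big]=\sum_{j\ne i}\big[L(i,j)-L(j,i)\big].$$

It follows that $\|\tau_v-p_v^y\|_{\rm TV}\le\sum_{i\ne j}L(i,j)$.

*The large outcomes are paid for by $J$.* Apply Lemma 3(a) to the disagreement set of each large outcome. Then use (7), with $E$ the event that $x$ differs from $x'$ throughout $V(T)$. This gives

$$\sum_{i\ne j}L(i,j)\le\sum_{T\in\mathcal T}\lambda_T\sum_{x,x'}\tau_{V(T)}(x)\,p^y_{V(T)}(x')\,\mathbf 1\{x_s\ne x'_s\ \text{for all }s\in V(T)\}.$$

By (2) and the arithmetic–geometric mean inequality, the indicator is at most

$$\tfrac12\prod_{s\in V(T)}c(x_s,y_s)+\tfrac12\prod_{s\in V(T)}c(x'_s,y_s).$$

Substituting this bound proves the lemma. □

Since $\hat\tau$ is optimal, Lemma 4 yields $\|\hat\tau_v-p^y_v\|_{\rm TV}\le J(p^y)$. The observations are independent given $X$, so

$$\mathbb E\,J(p^Y)=\sum_T\lambda_T\,\mathbb E\prod_{s\in V(T)}c(X_s,Y_s)\le\sum_T\lambda_T\,\bar\beta^{|T|}.$$

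Lemma 3(b) now gives the error bound.

A connected set or subtree of size $j$ is determined by a walk of length $2(j-1)$ around a spanning tree. The program therefore has $e^{O(K)}$ unknowns, constraints and objective terms, and $K=O(\log(1/\epsilon))$ suffices.

Finally, suppose that the $M=e^{O(K)}$ likelihood vectors used by the program are rounded within factors $e^{\pm\zeta}$. The resulting posterior is within factors $e^{\pm2M\zeta}$ of $p^y$, and Lemma 4 applies to it. The distance of the output from $p^y_v$ is then at most $e^{2M\zeta}J(p^y)+e^{2M\zeta}-1$. Hence $O(\log(1/\epsilon))$ significant bits are enough. □

### 3.3 Sampling and the normalizing constant

Let $Z(y)$ be the sum over $x$ of the right side of (1) multiplied by $\prod_sW(y_s\mid x_s)$.

**Corollary 5.** *Under the hypothesis of Theorem 2, a randomized algorithm running in time polynomial in the input size and $1/\epsilon$ can:*

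*(a) sample from a law $q^Y$ with $\mathbb E\|q^Y-p^Y\|_{\rm TV}\le\epsilon$;*

*(b) estimate $Z(Y)$ within a factor $1\pm\epsilon$, with probability at least $1-\epsilon$ over $Y$ and its own coins.*

*Proof.* Sample the variables in order. At each step apply Theorem 2, with error $\epsilon/n$, to the prior conditioned on the values already chosen. If a program is infeasible, use any distribution. Conditioning changes only the factors $\psi_s$, so the prior stays in $\mathcal G(d,k)$. A step-by-step coupling with $X$ bounds $\mathbb E\|q^Y-p^Y\|_{\rm TV}$ by the sum of the $n$ errors along the prefixes of $X$. Given such a prefix, $(X,Y)$ is generated from the conditioned prior, so each error is at most $\epsilon/n$.

For (b), run (a) with accuracy $\epsilon^2/2$, and divide the unnormalized posterior weight of the sample $x$ by $q^Y(x)$. The result is $Z(Y)p^Y(x)/q^Y(x)$. Since $\mathbb E|p^Y(x)/q^Y(x)-1|\le\epsilon^2$, Markov's inequality completes the proof. □

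## 4 Lower Bounds Above the Threshold

### 4.1 The threshold theorem and some consequences

Fix $\Delta\ge3$. We treat two settings, both with $\mu=\Delta-1$:

- **Setting I:** binary priors in $\mathcal G(2,\Delta)$, with any binary-input channel.
- **Setting II:** priors in $\mathcal G(\Delta,2)$ with $m\ge2^\Delta$ states, with an erasure channel.

We abbreviate $\beta=\beta(W)$. For the computational bound we use the following standard assumption [22].

**Learning parity with noise (LPN).** A sample for a secret $s\in\mathbb F_2^r$ is a pair $(A_i,\langle A_i,s\rangle+\varepsilon_i)$, where $A_i$ is uniform and $\varepsilon_i$ is an independent Bernoulli(η) bit. The assumption is that, for some $\eta\in(0,\frac12)$, no polynomial-size circuit family recovers a uniform $s$ from polynomially many independent samples with probability at least $2/3$ for all large $r$.

**Theorem 6.** *In either setting, suppose that $(\Delta-1)\beta>1$. There is a constant $\delta>0$, depending only on Δ and $W$, with the following properties.*

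*(a) For every $R$, every $R$-local algorithm has error at least δ for some prior in the class and some variable.*

*(b) Under the LPN assumption, no randomized polynomial-time algorithm has error at most δ for all priors in the class and all variables.*

**Remarks:** Together with Theorem 2, this gives the following thresholds. They are unconditional for local algorithms, and conditional on LPN for polynomial-time algorithms.

| Priors | Channel | Threshold |
|---|---|---|
| Binary normal, degree Δ | $\pm1$ inputs in Gaussian noise | $1/\sigma^2=2\ln(\Delta-1)$ |
| Binary normal, degree Δ | Binary symmetric | Flip probability $\frac12\big(1-\sqrt{1-(\Delta-1)^{-2}}\big)$ |
| Binary normal, degree Δ | Erasure | Erasure probability $1/(\Delta-1)$ |
| Pairwise, degree Δ, $m\ge2^\Delta$ | Erasure | Erasure probability $1/(\Delta-1)$ |

For instance, at $\Delta=3$ the critical flip probability is $(2-\sqrt3)/4\approx0.067$.

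### 4.2 Parity networks

The hard priors come from one construction. A *parity network* is a multigraph of degree at most Δ whose edges carry bits. Its nodes are of two kinds.

- A *source* has at most three edges, all leading to checks. It draws one Bernoulli bit and places it on all of its edges.
- A *check* discloses the sum modulo 2 of its incident bits, with a loop counted twice.

Edges between checks carry uniform bits, and all draws are independent. The prior is the conditional law of the bits given the disclosed parities.

In Setting I, the variables are the edge bits and each node is a factor. This is a prior in $\mathcal G(2,\Delta)$.

In Setting II, there is one variable per node, namely the tuple of its incident bits padded with zeros to length Δ. Singleton factors encode the parities, loops and source laws, and pairwise factors make the two ends of each edge agree. This is a prior in $\mathcal G(\Delta,2)$.

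The *internal data* ω of a network of checks consist of the bits on its edges and the noise. The noise is the list of channel outputs in Setting I, and the set of erased checks in Setting II. To *flip* a path is to complement its bits while leaving the noise fixed. This changes the parities only at the two ends of the path.

The first lemma concerns a complete μ-ary tree of checks. Its root has room for one more edge, which we call its *terminal*.

**Lemma 7.** *Suppose that $\mu\beta>1$. There is $\alpha_0>0$ such that, for a tree of any depth, there are functions $\pi_x(\omega)\ge0$, indexed by the leaves, with the following properties.*

*(i) $\sum_x\pi_x\le1$ and $\mathbb E\sum_x\pi_x\ge\alpha_0$.*

*(ii) The measure $\pi_x\,d\mathbb P$ is invariant under flipping the path from the root to $x$.*

*(iii) In Setting II, all checks on that path are erased whenever $\pi_x>0$.*

The proof is in Appendix B. Using an auxiliary coin, we declare the terminal *active* with probability $\sum_x\pi_x(\omega)$.

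The second lemma joins many such trees into a *hub*. For a vector $t$ of terminal bits, let $O(\omega,t)$ denote everything that an algorithm learns from the hub: its wiring, its parities, and the observations of its internal edges (Setting I) or checks (Setting II). Here ω includes the random wiring. The parities of a hub add up to $\sum_it_i$. The lemma says that almost nothing else is revealed about the active terminals.

**Lemma 8.** *Suppose that $\mu\beta>1$. For every even $T\ge2$ and every $\epsilon\in(0,1)$, there is a random network of checks with $T$ terminals and size polynomial in $T/\epsilon$, with the following properties.*

*(i) The terminals are active independently, each with probability at least $\alpha_0$.*

*(ii) Condition on the set of active terminals. If $t$ and $t'$ agree at all inactive terminals and have the same sum modulo 2, then the laws of $O(\omega,t)$ and $O(\omega,t')$ are within ε in total variation.*

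The proof is in Appendix C.

We also need to hide the sources themselves. In Setting I we have $B>0$, so $o:=\int\min\{W(y|0),W(y|1)\}\,dy$ is positive. The channel can thus be realized by tossing a coin that, with probability $o$, draws the output from a law that does not depend on the input. Give each source three such coins, one for each possible edge, and call it *blank* if all three succeed. In Setting II, call a source blank if it is erased.

In both settings, blankness is independent of the source bit, and the observation of a blank source carries no information about that bit. Define

$$\alpha_1:=\alpha_0^3\ \mathbb P(\text{blank})>0,\qquad\delta:=\alpha_1/4.$$

### 4.3 Proof of Theorem 6

**(a)** Attach a uniform source $X_0$ to the terminal of a tree of depth $R+2$. The bit $X_0$ is the sum of all the parities, so its posterior is a point mass. An $R$-local algorithm at $X_0$ does not see the parities of the leaves.

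Flipping $X_0$ together with the path to a leaf $x$ changes only the parity at $x$. By Lemma 7, on the event that the source is blank and the terminal is active, the view of the algorithm is independent of $X_0$. This event has probability at least $\alpha_1$. The error averaged over the parities is therefore at least $\alpha_1/2$, and some value of the parities gives a prior with at least this error.

**(b)** Suppose that a polynomial-time algorithm has error at most δ. We use it to recover an LPN secret of length $r$.

*Step 1: the network.* Choose an integer ν with $e^{-\nu\alpha_1}\le1-2\eta$. Let $A$ be a uniform $q\times r$ binary matrix, where $q=Cr$ for a large constant $C$. Introduce the following bits:

- $z_{il}$, for $i\le q$ and $l\le r$, each the sum of $r$ uniform sources of its own;
- $e_i$, for $i\le q$, each the sum of $r$ Bernoulli$(\nu/r)$ sources of its own;
- $X_0$, a single uniform source.

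Take an independent hub, with $T=r(r+1)$ and $\epsilon=r^{-3}$, for each of the $O(r^2)$ linear forms

$$z_{il}+z_{i+1,l}\quad(i<q),\qquad\sum_lA_{il}z_{il}+e_i,\qquad X_0+z_{q1}.\tag{8}$$

Reserve a separate terminal for each source in each form in which it could occur, and connect the source there if it does occur. The reservations do not depend on $A$, and each source has at most three. An unconnected terminal has no edge and counts as zero. The network has polynomial size.

Call a source *free* if it is blank and all of its reserved terminals are active. The sources are free independently, each with probability at least $\alpha_1$. These events are also independent of $A$ and of the source bits.

*Step 2: the algorithm predicts $X_0$.* The parities determine the values of all the forms (8). They therefore determine $Az+e$ and $X_0+z_{q1}$, where $z=(z_{ql})_l$. The $e_i$ are independent Bernoulli$(\eta')$ bits, with $1-2\eta'=(1-2\nu/r)^r\ge e^{-3\nu}$ for large $r$. For $z'\ne z$, the vector $A(z+z')+e$ is uniform. By Hoeffding's inequality and a union bound over $z'$, minimum-distance decoding recovers $z$ with probability $1-o(1)$ once $C$ is large.

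So $X_0$ is determined by the prior with probability $1-o(1)$, and a draw from its true posterior is correct with probability $1-o(1)$. A draw from the algorithm's output is then wrong with probability at most $\delta+o(1)$. Conditionally on $X_0$ being free, it is wrong with probability at most $\frac14+o(1)$.

*Step 3: simulation from LPN samples.* Fix a secret $s$, and suppose that we are given $q$ samples $(A_i,b_i)$. Draw the hub data, the auxiliary coins, the source bits $u$ and the source observations, conditionally on $X_0$ being free. With probability $1-o(1)$, every $z_{il}$ and every $e_i$ has at least $\alpha_1r/2$ free sources. Assume that this holds.

The sum of the free sources of $e_i$ is Bernoulli$(\eta_i)$, where $1-2\eta_i\le e^{-\nu\alpha_1}\le1-2\eta$. By adding independent noise to $b_i$, we may therefore assume that

$$b_i=\langle A_i,s\rangle+\varepsilon_i,\qquad\varepsilon_i\sim\text{Bernoulli}(\eta_i).$$

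Consider two modifications of $u$, both confined to free sources.

- In $u^*$, add $s_l$ to one free source of each $z_{il}$, add $s_1$ to $X_0$, and redraw the free sources of each $e_i$ conditionally on their sum being $\varepsilon_i$.
- In $u^\circ$, set one free source of each $e_i$ to $b_i$ and its other free sources to zero.

Given which sources are free, $u^*$ has the original product law of the source bits, independently of $A$ and the hub data. So Step 2 applies to the network with bits $u^*$. The vector $u^\circ$, on the other hand, can be computed without knowing $s$.

The two vectors give the same value to every form in (8). By Lemma 8, applied to each hub, they produce inputs to the algorithm whose laws differ by $O(1/r)$ in total variation. This holds conditionally on $A$, $u^*$, $u^\circ$, the source observations, and the sets of blank sources and active terminals.

Run the algorithm on the input produced by $u^\circ$, draw a bit from its output, and add the value of $X_0$ in $u$. The result equals $s_1$ with probability at least $\frac34-o(1)$.

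*Step 4: recovering the secret.* The last bound holds for every $s$, and the same construction applies to every coordinate. A majority vote over $r$ independent repetitions for each coordinate recovers $s$ with probability $1-o(1)$.

All random choices made by the reduction, including the channel outputs, are independent of the LPN samples. By averaging they can be fixed and wired into a circuit, keeping only the polynomially many bits that the algorithm can read. In particular, no computability assumption on $W$ is needed. This contradicts the LPN assumption. □

## 5 Discussion

For binary normal factor graphs, one channel parameter decides, away from the critical point, whether observations make local marginalization possible for all potentials. Under the LPN assumption it also decides whether polynomial-time marginalization is possible. The relevant condition is an average over the data, and it makes no reference to the strength of the interactions.

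Several questions remain. Theorem 2 applies to all bounded-degree models, but we have shown it to be tight only in Settings I and II. The exact threshold for Ising priors of a fixed degree is open, as is the threshold for general channels with more than two inputs. The exponent in our running time grows near the threshold, and a message-passing method for solving (4)–(6) would be of practical interest. Finally, our lower bounds concern a designated variable, and it would be useful to know whether they persist for the error averaged over all variables.

## A Proof of Lemma 3

**(a)** Take a breadth-first spanning tree of $C$ rooted at $v$, and choose for each of its edges a factor containing both endpoints. Consecutive edges on a path from the root receive different factors, because shortest paths have no chords. The spanning tree is therefore a member of $\mathcal T$.

Map each non-empty set $U$ of its nodes to the subtree $T$ formed by $U$ and all ancestors of $U$. The sets mapped to $T$ are the subsets of $T$ that contain its childless nodes. Their total weight $\sum h^{|U|}$ is $h^{\ell(T)}(1+h)^{|T|-\ell(T)}$. The total weight of all non-empty sets is $(1+h)^K-1$, which proves the claim.

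**(b)** Truncate the computation tree at depth $K$. For a node $u$, let $\varphi(u)$ be the sum of $\bar\beta^{|T|}h^{\ell(T)}(1+h)^{|T|-\ell(T)}$ over all subtrees with top node $u$. Then

$$\varphi(u)=\bar\beta\Big[(1+h)\prod_{u'\text{ child of }u}\big(1+\varphi(u')\big)-1\Big].$$

We show by induction from the bottom that $\varphi(u)\le g/(4\mu)$ for every $u$ other than the root. The product is at most $e^{g/4}$, and

$$(1+h)e^{g/4}-1\le\frac g4+\frac{g^2}{16}+\frac{g^2}8e^{1/4}\le\frac g4(1+g).$$

Multiplying by $\bar\beta=(1-g)/\mu$ completes the induction. At the root, $\varphi\le\frac98e^{1/2}-1<1$. Dividing by $(1+h)^K-1$ gives the claim. □

## B Proof of Lemma 7

**Path weights in Setting I.** The data $(X_j,Y_j)$ on an edge $j$ have density $\frac12W(y|x)$. Put

$$\xi_j:=\tfrac12\log\frac{W(Y_j\mid1-X_j)}{W(Y_j\mid X_j)},\qquad w_j:=e^{\xi_j}/\beta.$$

Then $\mathbb Ew_j=1$. The tilted law $Q=w_j\,d\mathbb P$ has density $\sqrt{W(y|0)W(y|1)}/(2\beta)$. It is invariant under flipping $X_j$, which negates $\xi_j$. Under $Q$ the variable $\xi_j$ is thus finite and symmetric, and $\mathbb E_Qe^{\pm\xi_j}\le1/\beta$.

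Choose $\epsilon_0>0$ so that $\theta:=e^{\epsilon_0}/(\mu\beta)<1$. Then choose $\zeta\in(0,1]$ so that $\mathbb E_Qe^{\zeta(\xi_j-\epsilon_0)}\le1$.

Given a parameter $a>0$, call a path γ *balanced* if $|\sum_{j\in\gamma'}\xi_j|\le a+\epsilon_0|\gamma'|$ for each of its subpaths $\gamma'$. Define

$$w(\gamma):=\prod_{j\in\gamma}w_j,\qquad\bar w(\gamma):=w(\gamma)\,\mathbf 1\{\gamma\text{ is balanced}\}.$$

These weights have three properties, the second by a Chernoff bound and a union bound under $Q$.

- **(P1)** The measures $w(\gamma)\,d\mathbb P$ and $\bar w(\gamma)\,d\mathbb P$ are invariant under flipping γ.
- **(P2)** $1-2|\gamma|^2e^{-\zeta a}\le\mathbb E\,\bar w(\gamma)\le1$.
- **(P3)** Every subpath $\gamma'$ of a balanced path satisfies $w(\gamma')\le e^a(\mu\theta)^{|\gamma'|}$.

**Selecting a leaf.** Let the tree have depth $R$, and take any $a$ with $2R^2e^{-\zeta a}\le\frac14$. Let $\gamma_x$ be the path from the root to the leaf $x$, and let $\omega^x$ be the result of flipping it. For a constant $M\ge1$, set

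$$F:=\mu^{-R}\sum_x\bar w(\gamma_x),\qquad\pi_x:=\frac{\bar w(\gamma_x)}{M\mu^R}\,\mathbf 1\{F(\omega)\le M,\ F(\omega^x)\le M\}.$$

Then $\sum_x\pi_x\le1$. The indicator is invariant under $\omega\mapsto\omega^x$, so (ii) follows from (P1). By (P3),

$$\pi_x\le e^a\theta^R.\tag{9}$$

It remains to bound $\mathbb E\sum_x\pi_x$ from below. Under $Q_x:=w(\gamma_x)\,d\mathbb P$, the edges are independent, with law $Q$ on $\gamma_x$ and their original law elsewhere. At most a fraction $\mu^{-\ell}$ of the root-to-leaf paths share exactly ℓ edges with $\gamma_x$. Number the edges of $\gamma_x$ from the root, and extend $\xi_1,\dots,\xi_R$ to an infinite independent sequence with law $Q$. Given the data on $\gamma_x$, the conditional mean of $F$ is at most

$$U:=\sum_{\ell\ge0}(\mu\beta)^{-\ell}e^{\xi_1+\dots+\xi_\ell}.$$

Since $\mu\beta>1$ and $\mathbb E_Q\xi_j=0$, the strong law of large numbers shows that $U$ is almost surely finite. Fix $M$, independently of $R$ and $a$, so that $\mathbb E\min\{1,U/M\}\le\frac18$. Then $Q_x(F>M)\le\frac18$, and by (P1) the same bound holds for $F(\omega^x)$. Together with (P2), this gives

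$$\mathbb E\sum_x\pi_x\ge\frac1M\Big(1-\frac14-\frac18-\frac18\Big)=\frac1{2M}=:\alpha_0.$$

**Setting II.** Let $\bar w(\gamma)=w(\gamma)$ be the product of $\mathbf 1\{\text{erased}\}/\beta$ over the checks of γ. Take $\theta=1/(\mu\beta)$, $\zeta=1$ and $e^a\ge1/\beta$. The weights have mean one and do not depend on the bits, so (P1) and (P2) hold. Define $\pi_x$ as above. Property (iii) and the bound (9) are immediate. The lower bound follows as before, with the constant $U=\beta^{-1}\sum_{\ell\ge0}\theta^\ell$. □

## C Proof of Lemma 8

We keep the notation of Appendix B. Implied constants depend only on Δ and $W$.

**Construction.** Let $a=\lceil C_0\log(T/\epsilon)\rceil$ for a large constant $C_0$, so that in particular $T\le e^a$. Choose:

- $R$, the least integer with $\theta^R\le e^{-5a}$;
- $n_0$, the least even integer with $n_0\ge e^{3a}\mu^R$;
- $L$, the least integer with $n_0\theta^L\le1$.

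Then $R,L=O(a)$ and $n_0=e^{O(a)}$.

Give each terminal its own tree of depth $R$. Give each leaf one extra half-edge, called its *port*. Add $n_0$ *bulk* checks with Δ half-edges each, and join all ports and bulk half-edges by a uniformly random perfect matching. The size of this network is $e^{O(a)}$. Activity is defined in each tree separately by Lemma 7, with the present value of $a$. This proves (i).

**Routes.** A *route* from port $x$ to port $y$ is a sequence of $L-1$ distinct bulk checks, each with an entry half-edge and a different exit half-edge. It specifies $L$ pairs of half-edges, and it is *present* if all these pairs belong to the matching. It is convenient to assign independent edge data to every pair of half-edges, matched or not. In Setting II, the weight of a route is a product over its bulk checks only.

There are at most $e^{-2a}n_0$ ports. Hence, for $j\le2L$, the probability that $j$ given disjoint pairs all belong to the matching is

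$$P_j=(1+O(e^{-a}))\,(n_0\Delta)^{-j}.$$

With $\Gamma:=n_0\Delta\mu$, the number of routes from $x$ to $y$ is $N=(1+O(e^{-a}))\,\Gamma^{L-1}$. Define

$$Z_{xy}:=\frac1{NP_L}\sum_{\gamma:\,x\to y}\mathbf 1\{\gamma\text{ is present}\}\,\bar w(\gamma).$$

By (P2), $\mathbb EZ_{xy}\ge1-2L^2e^{-\zeta a}$.

**Second moments.** Let $x,x'$ be ports of one tree, and let $y,y'$ be ports of another. We claim that

$$\mathbb E\,Z_{xy}Z_{x'y'}\le\begin{cases}1+O(e^{-a})&\text{if }x\ne x'\text{ and }y\ne y',\\ O(e^{3a})&\text{in all cases.}\end{cases}\tag{10}$$

Consider first Setting I. Fix a route γ from $x$ to $y$. Split the pairs of a route $\gamma'$ from $x'$ to $y'$ into maximal runs that are shared with γ and maximal runs that are not. Let there be $n_s$ shared runs, of total length ℓ, and $n_u$ unshared runs. Each shared run is a subpath of γ, because γ visits each check at most once. Integrating out the unshared edges of $\gamma'$ and using (P3) gives

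$$\mathbb E\,\bar w(\gamma)\bar w(\gamma')\le e^{an_s}(\mu\theta)^\ell.\tag{11}$$

Both routes are present with probability at most $P_{2L-\ell}$.

The *pattern* of $\gamma'$ records, for each shared run, its length, its positions in the two routes, and its direction. There are at most $(2L^3)^{n_s}$ patterns with $n_s$ shared runs. Given the pattern:

- each check interior to a shared run is determined, along with both of its half-edges;
- each of the at most $2n_s$ checks between a shared and an unshared run leaves at most μ choices;
- each of the $L-\ell-n_u$ checks interior to an unshared run leaves at most Γ choices.

After summing over γ, one pattern therefore contributes at most

$$\frac{\mu^{2n_s}\,\Gamma^{L-\ell-n_u}\,P_{2L-\ell}\,e^{an_s}(\mu\theta)^\ell}{NP_L^2}=(1+O(e^{-a}))\,(\mu^2e^a)^{n_s}\,\Gamma^{1-n_u}\,\theta^\ell\tag{12}$$

to the left side of (10). Put $\kappa:=2L^3\mu^2e^a$, and note that $\kappa/\Gamma=O(e^{-a})$.

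If $x\ne x'$ and $y\ne y'$, the first and last pairs of $\gamma'$ are unshared, so $n_u=n_s+1$. The sum of (12) is then at most $(1+O(e^{-a}))\sum_{j\ge0}(\kappa/\Gamma)^j=1+O(e^{-a})$.

In general, either $n_u\ge\max\{1,n_s-1\}$ or $\gamma'=\gamma$. The first case contributes $O(\kappa^2)$. The second contributes $O(\kappa\Gamma\theta^L)=O(\kappa)$. Since $\kappa^2=O(e^{3a})$, this proves (10) in Setting I.

In Setting II, the left side of (11) has one factor $1/\beta=\mu\theta$ for each check common to the two routes. At most $\ell+n_s$ checks touch a shared pair, and their factors are covered by the right side of (11). Any other common check is interior to an unshared run. At such a position, at most $L$ of the $n_0$ choices of check carry an extra factor $1/\beta$. This multiplies (12) by at most $(1+L/(\beta n_0))^L=1+O(e^{-a})$, so (10) holds here as well.

**Averaging over leaves.** Fix terminals $i\ne j$, and let $x$ and $y$ range over the leaves of their respective trees. Define

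$$D:=\sum_{x,y}\pi_x\pi_y\,(Z_{xy}-1).$$

The π's depend only on the trees, and the $Z$'s are independent of the trees. In the expansion of $\mathbb ED^2$, the terms with $x\ne x'$ and $y\ne y'$ have total π-weight at most one. For each of them,

$$\mathbb E(Z_{xy}-1)(Z_{x'y'}-1)\le O(L^2e^{-\zeta a}).$$

By (9), the remaining terms have total π-weight at most $2e^{-4a}$, and by (10) each has expectation at most $O(e^{3a})$. Therefore

$$\mathbb E|D|\le(\mathbb ED^2)^{1/2}=O(Le^{-\zeta a/2}).\tag{13}$$

**Hiding a pair of terminal bits.** Condition on an active set containing $i$ and $j$. Let $\alpha\ge\alpha_0$ be the probability that a terminal is active. The conditional law of ω has density $\alpha^{-2}\Psi\sum_{x,y}\pi_x\pi_y$, where Ψ has mean one and depends only on the other trees. By (13), this law is within $O(Le^{-\zeta a/2})$ in $L^1$ of the measure

$$d\widetilde{\mathbb P}:=\alpha^{-2}\,\Psi\sum_{x,y}\pi_x\pi_yZ_{xy}\,d\mathbb P.$$

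Expand $\widetilde{\mathbb P}$ as a sum over triples $(x,\gamma,y)$. By (P1) and Lemma 7(ii), each summand is invariant under flipping the path that runs from the root of tree $i$ to $x$, along γ to $y$, and on to the root of tree $j$. Flipping this path together with $t_i$ and $t_j$ leaves every parity unchanged. It also leaves the observations unchanged: in Setting I by definition, and in Setting II because all checks on the path are erased.

Hence the image of $\widetilde{\mathbb P}$ under $O(\cdot,t)$ does not change when $t_i$ and $t_j$ are complemented. The conditional law of $O(\omega,t)$ thus changes by $O(Le^{-\zeta a/2})$ in total variation.

Any $t$ and $t'$ as in (ii) differ by at most $T/2$ such pairs. The total distance is $O(TLe^{-\zeta a/2})$, which is at most ε when $C_0$ is large. □
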